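\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\begin{document}
\title{On the Communication-Discrimination Trade-off:\\ A Short Proof Without Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends a codeword of length $n$ to a receiver over a discrete memoryless channel, while a sensor that knows the codeword tests which of two discrete memoryless channels produced its own observation. Wu and Joudeh determined the optimal trade-off between the coding rate and the exponent of the worst-case discrimination error, for finite alphabets, an input cost constraint, and sensing channels with positive transition probabilities. We give a short, self-contained proof of their theorem under the same assumptions. The proof sorts codewords by a single number, their Chernoff parameter rounded to a multiple of $1/n$. Among codewords that share this number, the sensing requirement is an additive constraint, just like the cost. No typical sequences, type counting, constant composition codes or quoted hypothesis testing bounds are needed. The same argument gives their Neyman-Pearson trade-off.
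\end{abstract}

\section{Introduction}
\label{sec:introduction}
Suppose that one transmitted sequence has to serve two terminals. A message $M$ is encoded as $X^n$, and a receiver must recover $M$ from a noisy version $Z^n$ of this sequence. A sensor, which is told $M$, sees another noisy version $Y^n$. The channel to the sensor is either $W$ or $V$, according to an unknown parameter $\theta\in\{0,1\}$ that stays fixed over the block, and the sensor must decide which. This models, for instance, a radio that examines the echo of its own data signal to detect an obstacle.

Wu and Joudeh \cite{WJ} found all pairs of coding rate $R$ and discrimination error exponent $E$ that can be attained together when the channels are discrete and memoryless and $W$ and $V$ have no zero entries. One input distribution governs both tasks: $R$ is bounded by its mutual information, and $E$ by a conditional Chernoff information. Our purpose is to give a simpler proof of this theorem.

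\subsection{Related work}
Joudeh and Willems \cite{JW} solved binary symmetric and Gaussian instances of the problem. The proof of the general discrete case in \cite{WJ} quotes three results: the hypothesis testing lower bound of Shannon, Gallager and Berlekamp \cite[Theorem 5]{SGB}, and a coding theorem and a strong converse for typical codebooks \cite[Corollaries 6.3 and 6.4]{CK}. These are joined by counting types and by a continuity lemma for the conditional Chernoff information.

The proof closest to ours is in the later paper of Wu and Joudeh \cite{WJ2}, which also treats two separate error exponents, an extension we do not cover. It dispenses with strong typicality and replaces the strong converse by Fano's inequality applied to a subcode, a step that we keep. It still constructs constant composition codes, finds the subcode by counting types, and quotes the testing bounds of Blahut \cite{Blahut}. Chang, Wang, Erdo\u{g}an and Bloch \cite{Chang} obtained, concurrently with \cite{WJ}, the region for finitely many states that may also affect the receiver, without a cost constraint. Their work, and the extensions in \cite{SeoLim,OM}, are also organized around codeword types.

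Several of our ingredients are known. Treating sensing as an extra input cost goes back to Kobayashi, Caire and Kramer \cite{KCK}, whose model has i.i.d.\ states and an additive distortion. Exponential tilting in hypothesis testing is due to Chernoff \cite{Chernoff} and underlies \cite{SGB}. Zhou and Li \cite{ZL} estimate the resulting tilted expectation sharply. We only apply Jensen's inequality to it, a standard device in large deviations. The greedy code construction is Feinstein's \cite{Feinstein}, in the input-constrained form of Thomasian \cite{Thomasian}. Finally, a codebook is split according to a scalar, the codeword power, in the converse of \cite{Super}, where the aim is to handle a kurtosis constraint.

\subsection{Contribution}
We prove the main theorem of \cite{WJ} at full strength (Theorem \ref{thm:main}, Section \ref{sec:tradeoff}): the cost constraint holds for every codeword, and both error probabilities are maximized over messages. As in \cite{WJ}, the alphabets are finite and $W$ and $V$ are positive.

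Our contribution is to organize the proof around the Chernoff parameter $s\in[0,1]$ in place of the type. The discrimination exponent of a codeword is a maximum over $s$ of quantities that are additive over its letters. For achievability we fix $s$. A codeword then has to satisfy only two additive inequalities, so its composition need not be controlled. For the converse we show that $n$ values of $s$ suffice (Theorem \ref{thm:word}, Section \ref{sec:exponent}) and keep the codewords with the most frequent value. The two inequalities can then be averaged over this subcode.

This removes the coding theorem for typical or constant composition codebooks, the counting of types, and the passage to the limit along sequences of types. No coding theorem or testing bound is quoted in their place. The argument also yields the Neyman-Pearson region of \cite{WJ}, under the same assumptions (Theorem \ref{thm:NP}, Section \ref{sec:NP}).

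\subsection{Notation}
Logarithms are natural. For a function $g$ on $\mathcal{X}$, we write $g(x^n)\triangleq\sum_{i=1}^n g(x_i)$, and $\E_P[g]$ is its mean under a distribution $P$. The mutual information across the receiver's channel with input distribution $P$ is $I(P)\triangleq I(P,P_{Z|X})$.

We use the following textbook facts \cite{CT}. The function $I(P)$ is continuous and concave. A memoryless channel satisfies $I(X^n;Z^n)\le\sum_i I(X_i;Z_i)$. If $M$ is uniform on $N$ values and can be guessed from $Z^n$ with error probability at most $p$, then $I(M;Z^n)\ge(1-p)\log N-\log 2$ (Fano's inequality).

\section{Problem Setting}
\label{sec:setting}
The model is that of \cite{WJ}. The alphabets $\mathcal{X},\mathcal{Y},\mathcal{Z}$ are finite. The receiver's channel $P_{Z|X}$ and the two sensing channels $W,V:\mathcal{X}\to\mathcal{Y}$ are memoryless, with $n$-fold products $P_{Z^n|X^n}$, $W_n$ and $V_n$. All entries of $W$ and $V$ are positive, so that
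\begin{equation}
K\triangleq\max_{x,y}\left|\log\frac{V(y|x)}{W(y|x)}\right|<\infty .
\end{equation}
We are given a cost function $b:\mathcal{X}\to\mathbb{R}_+$ and a budget $B$, and we call $x^n$ admissible if $b(x^n)\le nB$. We take $B\ge\min_x b(x)$, since otherwise all regions below are empty.

\subsection{Codes and error probabilities}
A code of length $n$ has a finite message set $\mathcal{M}_n$, an encoder $f_n$ that assigns an admissible codeword to each message, and a decoder $\varphi_n:\mathcal{Z}^n\to\mathcal{M}_n$.

\emph{Decoding error:} The receiver is judged by its worst message,
\begin{equation}
P_{\mathrm{e},n}\triangleq\max_{m\in\mathcal{M}_n}\Prb[\varphi_n(Z^n)\ne m\mid X^n=f_n(m)].
\end{equation}

\emph{Discrimination error:} Knowing $x^n$, the sensor chooses a test $\psi$ and declares $\theta=1$ (channel $V$) with probability $\psi(y^n)$. Its two error probabilities are
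\begin{equation}
\varepsilon_{0,n}(x^n)=\sum_{y^n}W_n(y^n|x^n)\psi(y^n),\qquad
\varepsilon_{1,n}(x^n)=\sum_{y^n}V_n(y^n|x^n)\big(1-\psi(y^n)\big).
\end{equation}
The discrimination errors of a codeword and of the code are
\begin{equation}
\varepsilon_n(x^n)\triangleq\min_\psi\max\{\varepsilon_{0,n}(x^n),\varepsilon_{1,n}(x^n)\},\qquad
\varepsilon_n\triangleq\max_{m\in\mathcal{M}_n}\varepsilon_n(f_n(m)).
\end{equation}
The tests we construct are deterministic and our converse bounds hold for all tests. The results are therefore the same whether or not randomization is allowed.

\subsection{Rate-Exponent region}
\begin{definition}
\label{def:region}
A non-negative pair $(R,E)$ is achievable if some sequence of codes has $P_{\mathrm{e},n}\to0$ and
\begin{equation}
\label{eq:def}
\liminf_{n\to\infty}\frac1n\log|\mathcal{M}_n|\ge R,\qquad
\liminf_{n\to\infty}\frac1n\log\frac1{\varepsilon_n}\ge E .
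\end{equation}
We write $\mathcal{R}$ for the closure of the set of such pairs.
\end{definition}
In \cite{WJ}, \eqref{eq:def} is written with equalities. We read them in the usual way, as guarantees, which is what the theorem there requires: its region contains every non-negative pair below an achievable one.

\section{Channel Discrimination Exponent}
\label{sec:exponent}
We begin with a single codeword. For $s\in[0,1]$, let
\begin{equation}
\label{eq:cs}
c_s(x)\triangleq-\log\sum_{y}W(y|x)^{1-s}V(y|x)^s,\qquad
C(W\|V|P)\triangleq\max_{s\in[0,1]}\E_P[c_s].
\end{equation}
The second quantity is the conditional Chernoff information of \cite{WJ}. The following form of Chernoff's theorem is all that we need to know about the sensor.

\begin{theorem}
\label{thm:word}
In the setting of Section \ref{sec:setting}, let $x^n\in\mathcal{X}^n$ and $\Delta_n\triangleq K\sqrt n+K+\log2$. Then
\begin{align}
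\log\frac1{\varepsilon_n(x^n)}&\ge c_s(x^n) &&\text{for every } s\in[0,1], \label{eq:word_ach}\\
\log\frac1{\varepsilon_n(x^n)}&\le c_t(x^n)+\Delta_n &&\text{for some } t\in\{\tfrac1n,\tfrac2n,\dots,1\}. \label{eq:word_conv}
\end{align}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:word}}
Write $w=W_n(\cdot|x^n)$, $v=V_n(\cdot|x^n)$ and $L=\log(v/w)$. With sums running over $\mathcal{Y}^n$, put
\begin{equation}
S\triangleq\sum\min\{w,v\},\qquad G(s)\triangleq\sum w^{1-s}v^s=e^{-c_s(x^n)}.
\end{equation}
The two errors of any test add up to $\sum\big(w\psi+v(1-\psi)\big)\ge S$, with equality when $\psi$ is the indicator of $\{v>w\}$. Hence
\begin{equation}
\label{eq:S}
S/2\le\varepsilon_n(x^n)\le S .
\end{equation}

\subsubsection{Achievability}
Since $\min\{w,v\}\le w^{1-s}v^s$, we have $S\le G(s)$, which gives \eqref{eq:word_ach}.

\subsubsection{Converse}
Since $G(0)=G(1)=1$, Rolle's theorem gives an $s\in(0,1)$ with $G'(s)=\sum w^{1-s}v^sL=0$. Thus $L$ has mean zero under the distribution $q\triangleq w^{1-s}v^s/G(s)$. As $q$ is a product distribution, $L$ is also a sum of $n$ independent terms in $[-K,K]$, and so
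\[
\E_q|L|\le\sqrt{\mathrm{Var}_q L}\le K\sqrt n .
\]
Now $\min\{w,v\}=\max\{w,v\}e^{-|L|}\ge w^{1-s}v^se^{-|L|}$. Summing and applying Jensen's inequality,
\begin{equation}
\label{eq:jensen}
S\ge G(s)\,\E_q\big[e^{-|L|}\big]\ge G(s)\,e^{-K\sqrt n}.
\end{equation}
Finally, let $t=\lceil ns\rceil/n$. Then $|(t-s)L|\le K$, so $G(t)=\sum w^{1-s}v^se^{(t-s)L}\le e^KG(s)$. Together with \eqref{eq:S} and \eqref{eq:jensen}, this gives $\varepsilon_n(x^n)\ge e^{-\Delta_n}G(t)$, which is \eqref{eq:word_conv}. \hfill$\blacksquare$

\section{Communication-Discrimination Trade-off}
\label{sec:tradeoff}
We now come to the main theorem of \cite{WJ}.

\begin{theorem}[Wu and Joudeh]
\label{thm:main}
Let the alphabets be finite and let $W$ and $V$ have positive entries. A non-negative pair $(R,E)$ lies in $\mathcal{R}$ if and only if there is a distribution $P$ on $\mathcal{X}$ with
\begin{equation}
\label{eq:region}
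R\le I(P),\qquad E\le C(W\|V|P),\qquad \E_P[b]\le B .
\end{equation}
\end{theorem}

The usual converse for channel coding takes $P$ to be the average letter distribution of the whole codebook. The following example shows why this choice fails here, and hence why we pass to a subcode.

\begin{example}
Let $\mathcal{X}=\mathcal{Y}=\{0,1\}$ and $b\equiv0$, and take
\[
W(\cdot|0)=V(\cdot|1)=\mathrm{Bern}(1/2),\qquad V(\cdot|0)=W(\cdot|1)=\mathrm{Bern}(1/10).
\]
Then $c_s(1)=c_{1-s}(0)$. By Theorem \ref{thm:word}, the codebook made of the all-zero and all-one words has exponent $\max_sc_s(0)$. This exceeds $c_{1/2}(0)$, because the derivative of $c_s(0)$ at $s=1/2$ is $-\frac14\log\frac{729}{625}\ne0$. The average letter distribution $P$ is uniform, however, and the Cauchy-Schwarz inequality gives $\E_P[c_s]=\frac12\big(c_s(0)+c_{1-s}(0)\big)\le c_{1/2}(0)$. The exponent of the codebook is therefore larger than $C(W\|V|P)$. The cause is that its two words use different values of $s$.
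\end{example}

\subsection{Proof of Theorem \ref{thm:main}}
\label{subsec:proof}
Let $\mathcal{R}^\star$ be the set of non-negative pairs described by \eqref{eq:region}. By \eqref{eq:cs}, it is the union of the rectangles $[0,I(P)]\times[0,\E_P[c_s]]$ over the compact set of pairs $(P,s)$ with $\E_P[b]\le B$ and $s\in[0,1]$. Both side lengths are continuous in $(P,s)$, so $\mathcal{R}^\star$ is closed.

\subsubsection{Achievability}
Fix such a pair $(P,s)$. If $b$ is not constant on the support of $P$, moving an arbitrarily small mass from its most costly letter to its cheapest makes $\E_P[b]<B$. By continuity, and since $\mathcal{R}$ is closed, we may therefore assume that $\E_P[b]<B$ or that $b$ is constant on the support.

Let $X^n$ be i.i.d.\ with distribution $P$, let $Z^n$ be the resulting output, and let $Q$ be the distribution of $Z^n$. For $\delta>0$, define
\begin{align}
\mathcal{F}&\triangleq\big\{x^n: b(x^n)\le nB,\ \ c_s(x^n)\ge n(\E_P[c_s]-\delta)\big\}, \label{eq:F}\\
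\mathcal{A}(x^n)&\triangleq\big\{z^n: P_{Z^n|X^n}(z^n|x^n)>e^{n(I(P)-\delta)}Q(z^n)\big\}.
\end{align}
Summing the last inequality over $\mathcal{A}(x^n)$ shows that $Q(\mathcal{A}(x^n))\le e^{-n(I(P)-\delta)}$. The variables $b(X^n)$, $c_s(X^n)$ and $\log\big(P_{Z^n|X^n}(Z^n|X^n)/Q(Z^n)\big)$ are sums of $n$ i.i.d.\ terms with means $\E_P[b]$, $\E_P[c_s]$ and $I(P)$. By the weak law of large numbers and our assumption on $P$,
\begin{equation}
p_n\triangleq\Prb\big[X^n\in\mathcal{F},\ Z^n\in\mathcal{A}(X^n)\big]\to1 .
\end{equation}

Take $n$ large enough that $p_n>1/n$, and build a code greedily as in \cite{Feinstein}, starting from $\mathcal{D}=\emptyset$. As long as some $x^n\in\mathcal{F}$ satisfies
\begin{equation}
\label{eq:greedy}
P_{Z^n|X^n}\big(\mathcal{A}(x^n)\setminus\mathcal{D}\,\big|\,x^n\big)\ge p_n-1/n,
\end{equation}
make it a codeword, give it the decoding set $\mathcal{A}(x^n)\setminus\mathcal{D}$, and add this set to $\mathcal{D}$. No word can be chosen twice, so the process stops. Outputs outside the final $\mathcal{D}$ are decoded arbitrarily. The decoding sets are disjoint, so $P_{\mathrm{e},n}\le1-p_n+1/n\to0$.

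When the process stops, \eqref{eq:greedy} fails for every $x^n\in\mathcal{F}$. Therefore
\begin{align}
p_n&\le Q(\mathcal{D})+\Prb\big[X^n\in\mathcal{F},\ Z^n\in\mathcal{A}(X^n)\setminus\mathcal{D}\big]\\
&\le|\mathcal{M}_n|\,e^{-n(I(P)-\delta)}+p_n-1/n,
\end{align}
that is, $|\mathcal{M}_n|\ge e^{n(I(P)-\delta)}/n$. All codewords lie in $\mathcal{F}$, so they are admissible, and \eqref{eq:word_ach} gives $\varepsilon_n\le e^{-n(\E_P[c_s]-\delta)}$. Letting $\delta\to0$ shows that the rectangle of $(P,s)$ lies in $\mathcal{R}$. Hence $\mathcal{R}^\star\subseteq\mathcal{R}$.

\subsubsection{Converse}
Take any code of length $n$, and label each message with a value $t$ for which its codeword satisfies \eqref{eq:word_conv}. There are only $n$ labels, so one of them, say $t_n$, is shared by at least $|\mathcal{M}_n|/n$ messages. Let $M$ be uniform on these messages, let $X^n=f_n(M)$, and let $P_n$ be the average of the distributions of $X_1,\dots,X_n$. Then $\E[g(X^n)]=n\E_{P_n}[g]$ for every function $g$ on $\mathcal{X}$. Averaging the cost constraint and \eqref{eq:word_conv} over $M$, and using $\varepsilon_n\ge\varepsilon_n(X^n)$, we get
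\begin{equation}
\label{eq:conv_E}
\E_{P_n}[b]\le B,\qquad \log\frac1{\varepsilon_n}\le n\E_{P_n}[c_{t_n}]+\Delta_n .
\end{equation}
The decoder recovers $M$ with error probability at most $P_{\mathrm{e},n}$. By Fano's inequality, memorylessness and concavity, in that order,
\begin{equation}
\label{eq:conv_R}
(1-P_{\mathrm{e},n})\log\frac{|\mathcal{M}_n|}{n}-\log2\le I(M;Z^n)=I(X^n;Z^n)\le\sum_{i=1}^nI(X_i;Z_i)\le nI(P_n).
\end{equation}
Now suppose that a sequence of codes achieves $(R,E)$, and let $\delta>0$. Since $\Delta_n/n\to0$, \eqref{eq:conv_E} and \eqref{eq:conv_R} give $R\le I(P_n)+\delta$ and $E\le\E_{P_n}[c_{t_n}]+\delta$ for large $n$. Thus $(R,E)$ is arbitrarily close to $\mathcal{R}^\star$. As $\mathcal{R}^\star$ is closed, $\mathcal{R}\subseteq\mathcal{R}^\star$. \hfill$\blacksquare$

\section{Trade-off under Neyman-Pearson Channel Discrimination}
\label{sec:NP}
The proof of Theorem \ref{thm:main} is complete. We now show that it also covers the second criterion of \cite{WJ}. Fix $\alpha\in(0,1)$, let $\beta_{\alpha,n}(x^n)$ be the least $\varepsilon_{1,n}(x^n)$ among tests with $\varepsilon_{0,n}(x^n)\le\alpha$, and let $\beta_{\alpha,n}$ be its maximum over the codewords. Define $\mathcal{R}_\alpha$ as in Definition \ref{def:region}, with $\beta_{\alpha,n}$ in place of $\varepsilon_n$.

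\subsection{Neyman-Pearson Channel Discrimination Exponent}
Let $d(x)\triangleq\sum_yW(y|x)\log\big(W(y|x)/V(y|x)\big)$. The role of Theorem \ref{thm:word} is taken by Stein's lemma, whose standard proof we include.

\begin{lemma}
\label{lem:stein}
In the setting of Section \ref{sec:setting}, let $\gamma=\min\{\alpha,(1-\alpha)/2\}$ and $\lambda_n=K\sqrt{n/\gamma}$. Every $x^n$ satisfies
\begin{equation}
\label{eq:stein}
d(x^n)-\lambda_n\le\log\frac1{\beta_{\alpha,n}(x^n)}\le d(x^n)+\lambda_n+\log\frac2{1-\alpha}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $w$ and $v$ be as in Section \ref{sec:exponent}. Under $w$, the variable $\log(w/v)$ has mean $d(x^n)$ and variance at most $nK^2$. By Chebyshev's inequality, the set $\Omega=\{|\log(w/v)-d(x^n)|\le\lambda_n\}$ has $w(\Omega)\ge1-\gamma$. The test that declares $\theta=0$ exactly on $\Omega$ has $\varepsilon_{0,n}(x^n)\le\alpha$ and $\varepsilon_{1,n}(x^n)=v(\Omega)\le e^{-d(x^n)+\lambda_n}$. Conversely, any test with $\varepsilon_{0,n}(x^n)\le\alpha$ has
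\[
\varepsilon_{1,n}(x^n)\ge e^{-d(x^n)-\lambda_n}\sum_{\Omega}w(1-\psi)\ge e^{-d(x^n)-\lambda_n}(1-\gamma-\alpha),
\]
and $1-\gamma-\alpha\ge(1-\alpha)/2$.
\end{IEEEproof}

\subsection{Trade-off Between Rate and Exponent}
\begin{theorem}[Wu and Joudeh]
\label{thm:NP}
Under the assumptions of Theorem \ref{thm:main}, and for any $\alpha\in(0,1)$, a non-negative pair $(R,E)$ lies in $\mathcal{R}_\alpha$ if and only if $R\le I(P)$ and $E\le\E_P[d]$ for some $P$ with $\E_P[b]\le B$.
\end{theorem}
\begin{IEEEproof}
Section \ref{subsec:proof} refers to the sensor only through \eqref{eq:word_ach} and \eqref{eq:word_conv}, and needs only that $c_s$ is non-negative and continuous in $s$ and that $\Delta_n/n\to0$. By \eqref{eq:stein}, these conditions hold for $\beta_{\alpha,n}$ with $c_s$ replaced by $d$ for every $s$ and with $\Delta_n=\lambda_n+\log\frac2{1-\alpha}$.
\end{IEEEproof}

\section{Conclusion}
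Once the Chernoff parameter is fixed, the problem of Wu and Joudeh is channel coding under two additive constraints, and fixing it costs at most a factor of $n$ in the number of messages. The resulting converse bounds \eqref{eq:conv_E} and \eqref{eq:conv_R} hold at every blocklength and involve none of the alphabet sizes. This may help with the extension to general alphabets proposed in \cite{WJ}, where types are unavailable. We have not proved such an extension. In particular, sensing channels with unbounded log-likelihood ratios, such as Gaussian ones, would need a substitute for the constant $K$.

\end{document}
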